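\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Tight bounds for online appointment scheduling\\ with a constant number of moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the minimum peak appointment scheduling problem, items of sizes at most $1$ arrive one at a time, and each receives a time interval within a day of length $1$. The cost is the largest number of intervals with a common point. Balogh, D\'osa, Epstein, and Je\.z showed that no online algorithm has an asymptotic competitive ratio below a constant $R\approx 1.2691$. We prove that $R$ is the exact answer once a sufficiently large constant number of appointments may be rescheduled per step. There is an absolute constant $K$ such that, for every $\eps>0$, a deterministic algorithm achieves the asymptotic ratio $R+\eps$ while moving at most $K$ items per arrival or cancellation. No constant number of moves gives a ratio below $R$, even with randomization and without cancellations. The same tight bound holds for demand strip packing with demands of at most $1$, when a move costs the demand of the moved job.
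\end{abstract}
\noindent{\bf keywords: Appointment scheduling, bin packing, online algorithms, recourse}

\section{Introduction}

An online packing problem can be relaxed by postponing a part of every decision, or by allowing a few earlier decisions to be revised. We study a scheduling form of bin packing that has both features, and we determine the best competitive ratio that it admits.

In \emph{minimum peak appointment scheduling} (MPAS), introduced by Escribe, Hu, and Levi \cite{EHL}, an item of rational size $s\in(0,1]$ must be given an interval $[a,a+s)\subseteq[0,1)$ when it arrives. The \emph{load} at a point is the number of intervals containing it, and the cost of a schedule is its \emph{peak}, the maximum load. The intervals of a schedule with peak $k$ can be colored with $k$ colors, so the optimal cost $\OPT$ equals the optimal number of unit bins for the same items. Thus a client is told a time at once, while rooms are chosen at the end.

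We allow rescheduling. An \emph{update} is the insertion or the deletion of one item, and a \emph{move} changes the interval of one item that was already scheduled. The \emph{asymptotic competitive ratio} of an algorithm is the infimum of the numbers $r$ for which there is a constant $C$ such that, after every update, the peak is at most $r\cdot\OPT+C$. Here $\OPT$ refers to the items currently present. For a randomized algorithm, the input is fixed in advance and we take the expected peak.

The earlier work on MPAS that we know of allows neither moves nor deletions. The randomized upper bound of $1.5$ from \cite{EHL} was lowered to $\frac{16}{11}\approx1.455$ by Smedira and Shmoys \cite{SS}, and Bruchhold et al.\ \cite{BEMRV} obtained $1.5+\eps$ deterministically. Balogh, D\'osa, Epstein, and Je\.z \cite{BDEJ} raised the lower bound of $1.2$ from \cite{SS} to $R\approx1.2691534$, the root in $(1,2)$ of
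\begin{equation}\label{eq:R}
2(R-1)\left(1+\ln\frac{R}{2(R-1)}\right)=1 .
\end{equation}
Their inputs consist of very small items, followed by identical items larger than $\frac12$.

Moves have been studied for ordinary bin packing. Balogh, B\'ek\'esi, Galambos, and Reinelt \cite{BBGR} proved a lower bound of approximately $1.3871$ for any constant number of moves per update. Feldkord, Feldotto, and Riechers \cite{FFR} and Gupta, Guruganesh, Kumar, and Wajc \cite{GGKW} matched it up to $\eps$ with $O(1/\eps^2)$ moves, in the worst case and amortized, respectively. These algorithms do not carry over directly to MPAS. For example, after many scattered small items leave a bin, a bin packing algorithm may give the total freed space to one new item. In MPAS it would first have to push the remaining items together, paying a move for each.

A related problem is online \emph{demand strip packing}, where every job also has a demand, and the load is the total demand at a point. It was studied without moves in \cite{BEMRV,HJSW}, and the asymptotic ratio $1.5+\eps$ of \cite{BEMRV} holds for it as well.

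\subsection{Our results}
We prove the following bounds on the asymptotic competitive ratio.
\begin{itemize}
\item For an absolute constant $K$ and every $\eps>0$, there is a deterministic algorithm for MPAS with insertions and deletions that has ratio at most $R+\eps$ and makes at most $K$ moves per update (Theorem~\ref{thm:main}). The additive constant depends on $\eps$, but $K$ does not.
\item No randomized algorithm with a constant number of moves per update has ratio below $R$, even without deletions. With deletions, this also holds for an amortized number of moves (Theorem~\ref{thm:lb}). So $R$ is the optimal ratio for every sufficiently large constant number of moves.
\item The optimal ratio is also $R$ for demand strip packing with demands of at most $1$, if the total demand moved per update is bounded by a sufficiently large constant (Theorem~\ref{thm:dsp}).
\item Without moves, a randomized algorithm has ratio at most $R+\eps$ on inputs that have no deletions and no sizes in $(\delta,\frac13]$, for a suitable $\delta=\delta(\eps)>0$ (Theorem~\ref{thm:warm}).
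\end{itemize}
Our value of $K$ is enormous, and we have not tried to reduce it. We do not determine the optimal ratio for general inputs without moves. We only check that it exceeds $R$ (Proposition~\ref{prop:zero}), so that moves cannot be dropped from the main theorem.

\subsection{Load profiles and slack in designing algorithms with few moves}

For a point $t$ of the day, $x=\min\{t,1-t\}$ denotes its distance from the nearer end. Symmetric functions of $t$ are written as functions of $x$. Loads are right-continuous step functions, so we ignore finitely many exceptional points in all inequalities between functions and in all suprema. Let
\[
\rho=R-1,\qquad \tau=\frac{\rho}{R}\approx0.212,\qquad g(x)=\min\Bigl\{R,\frac{\rho}{x}\Bigr\}.
\]
Equation \eqref{eq:R} says that $2\int_0^{1/2}g(x)\,dx=1$. Note that $g\geq2\rho>\frac12$. Fix the absolute constants
\[
\kappa=10^{-5},\qquad m=100/\kappa,\qquad D=100m/\kappa .
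\]
An item is \emph{tiny} if its size is at most $\frac1m$, \emph{big} if its size exceeds $\frac13$, and \emph{medium} otherwise. Accuracy is controlled by an integer $P\geq100$. We write $\err$ for any quantity bounded by $c\cdot\OPT/P+C_P$, where $c$ is absolute and $C_P$ depends only on $P$.

Tiny items are too numerous to be rearranged when larger items arrive. We keep them so that their load is close to $Vg$, where $V$ is their total size. The function $g$ is the profile suggested by the construction of \cite{BDEJ}. The idea of shaping small items according to a lower bound is taken from \cite{FFR,GGKW}. Big items follow a fixed rule, and we show that the two classes together have load at most $R\cdot\OPT+\err$.

The central step is Lemma~\ref{lem:slack}. It shows that medium items can always be added so that \emph{slack} proportional to their total size remains at every point. Moving a constant number of well-chosen medium items towards such a schedule repairs the effect of one update. This is why $K$ does not grow as $\eps$ decreases.

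\section{Lower bounds for MPAS}

We first show that the construction of \cite{BDEJ} survives moves, by replacing loads at points with averages. The repetition used in the amortized case follows \cite{GGKW}.

\begin{theorem}\label{thm:lb}
Let $K$ be any constant. Every randomized algorithm for MPAS that makes at most $K$ moves per update has asymptotic competitive ratio at least $R$, even on inputs without deletions. If deletions are allowed, the same holds when the expected total number of moves is at most $K$ times the number of updates.
\end{theorem}
\begin{proof}
Suppose that the expected peak is at most $r\cdot\OPT+C$. Let $N$ be a large integer, let $V$ be a multiple of $N!$, and let $1/\delta$ be a multiple of $2N$. The input starts with a prefix of $V/\delta$ items of size $\delta$, whose optimal cost is $V$.

Let $q_i=\frac{i}{2N}$. For $0\leq i<N$, let $J_i$ be the set of points with $q_i\leq x<q_{i+1}$, which has measure $\frac1N$. Let $f_i$ be the expected average load on $J_i$ after the prefix. Then $\frac1N\sum_if_i=V$ and $f_i\leq rV+C$.

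For $1\leq i<N$, let $L_i$ be a list of $V/q_i$ items of size $1-q_i$. Together with the prefix it has optimal cost $V/q_i$, and each of its items covers $J_i$ wherever it is placed. At most $\nu=2NVK$ moves are made while $L_i$ is inserted. Each of them lowers the average load of the prefix items on $J_i$ by at most $N\delta$. Hence
\[
f_i-N\nu\delta+V/q_i\leq rV/q_i+C,
\]
and therefore
\begin{equation}\label{eq:fi}
\frac{f_i}{V}\leq\min\Bigl\{r,\frac{r-1}{q_i}\Bigr\}+\frac{C+N\nu\delta}{V},
\end{equation}
where the minimum is $r$ for $i=0$. Average over $i$, and let $\delta\to0$, then $V\to\infty$, and then $N\to\infty$. This gives $1\leq2\int_0^{1/2}\min\{r,\frac{r-1}{x}\}\,dx$. The right side is strictly increasing in $r$ and equals $1$ at $R$, so $r\geq R$.

In the amortized case, the prefix is followed by $V/\delta$ rounds. A round inserts and then deletes each of $L_1,\ldots,L_{N-1}$ in turn, so it has at most $4N^2V$ updates. In some round, the expected number of moves is at most $\nu=K(4N^2V+1)$, which is again independent of $\delta$. Define $f_i$ at the start of that round and argue as before.
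\end{proof}

\begin{proposition}\label{prop:zero}
Every randomized algorithm for MPAS that makes no moves has asymptotic competitive ratio at least $1.29>R$, even without deletions.
\end{proposition}
\begin{proof}
Use the same prefix, with $N$ divisible by $15$. Continue with $15V$ items of size $\frac4{15}$, giving $\OPT=5V$, and then with $15V$ items of size $\frac23$, giving $\OPT=15V$. Consider the windows $[\frac3{15},\frac4{15})$, $[\frac7{15},\frac8{15})$, and $[\frac{11}{15},\frac{12}{15})$. Every item of size $\frac4{15}$ covers a total length of $\frac1{15}$ in them, and every item of size $\frac23$ covers the middle window.

Bound the load in the outer windows before the items of size $\frac23$ arrive, and in the middle window afterwards. The expected volume of the prefix inside the windows is then at most $\frac1{15}(25rV-30V+3C)$. Bounding the rest of the prefix by \eqref{eq:fi} and taking limits, we get
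\[
1\leq\frac{5r}{3}-2+\frac{2r}{5}+2(r-1)\ln\frac74 ,
\]
which implies $r\geq1.29$.
\end{proof}

\section{Algorithms for MPAS}

\subsection{Warm-up: very small items and big items}

Sending long items to a random end of the day goes back to \cite{EHL}, and inner positions for sizes just above $\frac13$ appear in \cite{SS}. We use the following version. A big item of size $s$ is \emph{special} if $s<\frac25$. There are twelve \emph{rules}. Five of them assign $[0,s)$, and five assign $[1-s,1)$. The last two assign $[s,2s)$ and $[1-2s,1-s)$ to a special item, and $[0,s)$ and $[1-s,1)$ to any other big item. The expected load $b_s$ under a uniformly random rule is as follows:
\[
\begin{array}{ll}
\frac13<s<\frac25: & \frac5{12}\ \text{ for } x<1-2s,\qquad \frac12\ \text{ for } 1-2s<x<s,\qquad \frac16\ \text{ for } x>s;\\[3pt]
\frac25\leq s\leq\frac12: & \frac12\ \text{ for } x<s,\qquad 0\ \text{ for } x>s;\\[3pt]
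s>\frac12: & \frac12\ \text{ for } x<1-s,\qquad 1\ \text{ for } x>1-s.
\end{array}
\]

\begin{lemma}\label{lem:base}
Consider a set of big items of total size $1-G\leq1$, and let $b$ be the sum of their functions $b_s$. Then $b+Gg\leq R$.
\end{lemma}
\begin{proof}
We use $g\leq R$, $xg\leq\rho$, and $R\geq\frac54$. The claim is clear for the empty set.

Suppose that there is one item, of size $s$. If $b=1$, then $x>G$ and $Gg\leq\rho$. Otherwise $b\leq\frac12$. For $s\geq\frac25$, the sum is at most $\frac12+\frac35R\leq R$. For a special item and $x<1-2s$, it is at most $\frac5{12}+\frac23R\leq R$. For a special item and $x>1-2s$, we have $G<\frac{1+x}2$, so $Gg\leq\frac{R+\rho}2=R-\frac12$.

Suppose that there are two items, of sizes $s_1\leq s_2$. Then $G<\frac13$. If $b>1$, then $b=\frac76$ and $x>1-s_2>\frac13+G$. Since $x\leq\frac12$, this gives $G/x<\frac13$, and the sum is at most $\frac76+\frac\rho3\leq R$. If $b\leq1$, we are done when $x\geq G$ or $G\leq\frac15$, because then $Gg\leq\rho$.

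In the remaining case, the first item is special and $x<G\leq1-2s_1$. Hence $b_{s_1}=\frac5{12}$ and $b_{s_2}\leq\frac12$. If $b_{s_2}=\frac5{12}$, the sum is at most $\frac56+\frac R3\leq R$. If $s_2\geq\frac25$, it is at most $\frac{11}{12}+\frac4{15}R\leq R$. Otherwise $x>1-2s_2$, so $G<\frac16+\frac x2$, and the sum is at most $\frac{11}{12}+\frac R6+\frac\rho2\leq R$.
\end{proof}

Next we realize the profile $g$. For $1\leq k\leq P$, let $\lambda_k$ be $\min\{\frac12,\frac{\tau P}k\}$ rounded down to a multiple of $\frac1P$. Then $\frac15\leq\lambda_k\leq\frac12$. Cut the half-line $[0,\infty)$ into \emph{lanes} of lengths $\lambda_1,\lambda_1,\lambda_2,\lambda_2,\ldots,\lambda_P,\lambda_P$, repeated periodically. The first lane of each pair is identified with the interval $[0,\lambda_k)$ of the day, and the second with $[1-\lambda_k,1)$. In this way a set of lanes has a load.

\begin{lemma}\label{lem:lanes}
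The lanes that meet $[0,A)$ have load at most $Ag+O(A/P+P)$.
\end{lemma}
\begin{proof}
Before rounding, the number of indices $k$ with $\lambda_k>x$ lies between $Pg(x)/R-1$ and $Pg(x)/R$. So one period has load at most $Pg/R$. Integrating the lower bound shows that a period has length at least $P/R-1$ before rounding, and hence at least $P/R-3$ afterwards. At most $A/(P/R-3)+1$ periods meet $[0,A)$, and the bound follows.
\end{proof}

\begin{theorem}\label{thm:warm}
For every $\eps>0$, there are $\delta>0$ and a randomized algorithm without moves whose asymptotic competitive ratio is at most $R+\eps$ on inputs with no deletions and no sizes in $(\delta,\frac13]$.
\end{theorem}
\begin{proof}
Let $\delta=\frac1P$. Pack the items of size at most $\delta$, of total size $V$, into the lanes by Next Fit. Every lane left behind is filled to a fraction of at least $1-\frac5P$. By Lemma~\ref{lem:lanes}, these items have load at most $Vg+\err$.

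Each of the $n\leq2\,\OPT$ big items chooses a rule independently and uniformly. Their possible endpoints cut the day into $O(n)$ parts. By Hoeffding's inequality and a union bound, the expected maximum excess of their load over $\sum b_s$ is $O(\sqrt{n\log(n+1)})=\err$. Summing Lemma~\ref{lem:base} over the bins of an optimal packing gives $Vg+\sum b_s\leq R\cdot\OPT$. It remains to take $P$ large.
\end{proof}

\subsection{Adding medium items with slack}

Lemma~\ref{lem:base} treats all the space beside the big items of a bin as if it were filled with tiny items. We now show that replacing a part of this filling by items that we may place freely always gives a strict gain.

\begin{lemma}\label{lem:slack}
Let $b$ and $G$ be as in Lemma~\ref{lem:base}. Consider further items of sizes at most $\frac13$ and of total size $y$, where $0<y\leq G$, and let $q=G-y$. These items have a random placement, with finite support, whose expected load $h$ satisfies
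\[
b+h+qg\leq R-\kappa y .
\]
\end{lemma}
\begin{proof}
Call $S=R-b-h-qg$ the slack of a placement. Lemma~\ref{lem:base} gives
\begin{equation}\label{eq:S}
S\geq yg-h .
\end{equation}
In particular, $S\geq y/2$ wherever $h=0$.

Every placement below is reflected about $\frac12$ with probability $\frac12$. The \emph{block} is the interval of length $y$ formed by putting the further items next to each other. An object of length $z$ \emph{tiles} an interval $J$ if it is put in one of $\lfloor|J|/z\rfloor$ disjoint positions in $J$, chosen uniformly. We need two auxiliary placements.
\begin{itemize}
\item In $\mathcal U$, every item tiles $[0,1)$. Since the sizes are at most $\frac13$, we have $h\leq\frac43y$.
\item In $\mathcal C$, every item tiles $[\frac13,\frac23)$. Then $h\leq6y$, and $h=0$ for $x<\frac13$.
\end{itemize}

\emph{Case 1: two big items, of sizes $s_1\leq s_2$.} Let $J=[s_1,1-s_2)$, an interval of length $G<\frac13$. Call $x$ \emph{single} if exactly one of $x$ and $1-x$ lies in $J$, and \emph{double} if both do. We have $b\leq\frac23$ at single points and $b\leq\frac13$ at double points. At both kinds, $x>\frac13$, and so $qg\leq3\rho q$.

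If $q\geq y$, the block tiles $J$, using at least two positions. At single and double points,
\[
b+h\leq\max\Bigl\{\frac23+\frac14,\ \frac13+\frac12\Bigr\}=\frac{11}{12}
\]
and $qg\leq\rho$, so $S\geq\frac1{12}$. Elsewhere $h=0$.

If $q<y$, then $q<\frac16$. The block starts at $s_1$ with probability $\frac34$, and at $0$ otherwise. At single and double points, $b+h\leq\max\{\frac23+\frac38,\frac13+\frac34\}=\frac{13}{12}$ and $qg\leq\frac\rho2$. For $x<y$ we have $h=\frac18$, and there are two possibilities. If the first item is special, then $x<1-2s_1$, so $b\leq\frac{11}{12}$ and $b+h+qg\leq\frac{25}{24}+\frac R6$. If it is not, then $q<\frac1{10}$ and $b+h+qg\leq\frac98+\frac R{10}$. In all these situations $S\geq0.01$. Elsewhere $h=0$.

\emph{Case 2: no big item, and $y\leq\frac12$.} Use $\mathcal U$ with probability $\frac{15}{16}$, and $\mathcal C$ otherwise. For $x<\frac13$, we have $h+qg\leq\frac54y+R(1-y)\leq R-0.01y$. For $x>\frac13$, we have $h+qg\leq\frac{13}8y+3\rho(1-y)<1.22$.

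\emph{Case 3: no big item and $y>\frac12$, or exactly one big item.} We first construct a placement $\mathcal B$ under which every point is of one of two kinds:
\[
\text{\emph{good}: }\ S\geq y/100;\qquad\qquad
\text{\emph{critical}: }\ x>q,\quad b\leq\tfrac12,\quad b+h\leq1 .
\]
At a critical point $qg\leq\rho$, and so $S\geq0$.

If there is no big item, the block starts at $0$. Points $x<q$ are good, since $h+qg\leq\frac12+\frac R2$ there. Points $x>q$ are critical.

If there is a big item, of size $s$, the block starts at $0$ with probability $p=\min\{\frac13,2y\}$, and at $q$ otherwise. With brackets denoting indicators,
\[
h=\frac p2\bigl([x<y]+[x>s+q]\bigr)+\frac{1-p}2\bigl([q<x<G]+[s<x<s+y]\bigr).
\]
The following possibilities cover all points.
\begin{itemize}
\item $x<q$ and $x<s$. If $x>y$, then $h=0$. If $x<y$, then $h=\frac p2$ and $yg\geq\min\{Ry,\rho\}\geq\frac{Rp}2$, so \eqref{eq:S} gives $S\geq\frac{\rho p}2\geq\frac{\rho y}6$. The point is good.
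\item $s<x<q$. Here $b+h+qg\leq\frac16+\frac12+2\rho<1.21$, and the point is good.
\item $q<x<s$. If $x>G$, then $h=0$ and the point is good. Otherwise $b\leq\frac12$ and $h\leq\frac12$, and it is critical.
\item $x>s+q$. Then $q/x<\frac13$, so $b+h+qg\leq\frac76+\frac\rho3<R-0.01$. The point is good.
\item $\max\{q,s\}<x<s+q$. We show that the point is critical. This is clear if the item is not special, since then $b=0$. Otherwise $b=\frac16$, and we need $h\leq\frac56$. If $x>s+y$, then $h\leq\frac12$. If $x<s+y$, then $1-s-y=q<s+y$, so $y>\frac1{10}$ and $p>\frac15$. For $x>y$, this gives $h\leq1-p<\frac45$. For $x<y$, we have $y>\frac13$ and $p=\frac13$, so $h\leq1-\frac p2=\frac56$.
\end{itemize}

We now choose a placement $\mathcal B'$ whose slack is at least $y/100$ at all points that are not good for $\mathcal B$. If $q\leq\frac3{10}$, then critical points with $x>\frac13$ have $qg\leq0.9\rho$ and are good. So we can take $\mathcal B'=\mathcal C$. If $q>\frac3{10}$, take $\mathcal B'=\mathcal U$. At a point that is critical for $\mathcal B$, the value of $b+h$ under $\mathcal U$ is at most $\frac43\cdot\frac7{10}=\frac{14}{15}$ without a big item, and at most $\frac12+\frac43\cdot\frac{11}{30}=\frac{89}{90}$ with one. The slack there is thus at least $\frac1{90}$.

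By \eqref{eq:S}, the slack of $\mathcal B'$ is at least $-6y$ everywhere. Use $\mathcal B'$ with probability $0.001$, and $\mathcal B$ otherwise. The slack is at least $0.00999y-0.006y$ at good points, and at least $10^{-5}y$ at the others.
\end{proof}

For a set of items, let $V$ and $Y$ be the total sizes of its tiny and medium items, respectively. Its \emph{nominal load} is
\[
F=Vg+\sum_{\text{big items}}b_s .
\]
Sum Lemmas~\ref{lem:base} and~\ref{lem:slack} over the bins of a packing into at most $W$ bins, with the medium items of each bin as the further items. We obtain a random placement of all medium items, with expected load $M^*$, such that
\begin{equation}\label{eq:target}
F+M^*\leq RW-\kappa Y .
\end{equation}
In particular, $F\leq RW$.

\subsection{Maintaining tiny and big items}

We next keep the load of the tiny and big items below $F+\err$, deterministically and with a number of moves that does not depend on $P$. For tiny items we use contiguous size classes. Storing objects in an array with a constant number of moves was studied by Bender et al.\ \cite{BFKS}, and we prove the version that we need.

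\begin{lemma}\label{lem:tiny}
One can maintain a set of \emph{active} lanes, and for every tiny item either a position in an active lane or the label \emph{loose}, with the following properties.
\begin{enumerate}
\item Items in the same lane are disjoint.
\item The active lanes have load at most $Vg+\err$ and total length at most $V+\err$.
\item The numbers of active lanes and of loose items are each at most $5V+\err$.
\item An update activates or deactivates at most one lane, and it changes the position or label of at most two items besides the updated one.
\end{enumerate}
\end{lemma}
\begin{proof}
For a tiny size $s$, choose $i\geq0$ with $8^is\in(\frac1{8m},\frac1m]$, and round $8^is$ up to a multiple $u$ of $\frac1{8mP}$. The item belongs to \emph{family} $u$ and \emph{class} $i$. It uses a slot of length $\sigma_i=u8^{-i}\leq(1+\frac1P)s$. Each of the $7P$ families has its own half-line.

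Fix a family, let $n_i$ be the number of its items of class $i$, and let
\[
A_i=\sum_{j>i}(n_j+3)\sigma_j\qquad(i\geq-1).
\]
Class $i$ occupies $n_i$ consecutive slots starting at a point $a_i$. An inserted item takes the next slot, and a deleted item is replaced by the last item of its class. To \emph{serve} class $i$ is to reset $a_i$ to $\sigma_i(\lceil A_i/\sigma_i\rceil+1)$. Initially, every $a_i$ has this value. After the $k$th update to class $j$, let $2^{d-1}$ be the largest power of two dividing $k$, and serve class $j-d$ if $j-d\geq0$.

Any $2^d$ consecutive updates to class $i+d$ include one that serves class $i$. So, from the start or from one service of class $i$ up to and including the next, $A_i$ changes by at most $\sum_{d\geq1}2^d8^{-d}\sigma_i=\sigma_i/3$. This has two consequences. First, a service shifts the class by at most one slot, which is done by moving one item from one end to the other. Second, $A_i\leq a_i\leq A_i+3\sigma_i$ at all times. Hence class $i$ lies in $[A_i,A_{i-1})$, and the classes are disjoint.

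Cut the half-line into lanes, and call a lane active if it meets $[0,A_{-1})$. An item is loose if its slot has a lane boundary in its interior. There is at most one such item per active lane. The values $A_{-1}$ of all families add up to at most $(1+\frac1P)V+O(P)$, and an update changes one of them by at most $\frac1m$. The claims now follow from Lemma~\ref{lem:lanes} and from $\frac15\leq\lambda_k\leq\frac12$.
\end{proof}

Big items cannot be rounded in this way, since two items of sizes $s$ and $1-s$ would no longer fit together. We group them by rank instead, as in the linear grouping of \cite{FL}.

\begin{lemma}\label{lem:big}
A deterministic algorithm with at most six moves per update keeps the load of the big items at most $\sum b_s+\err$.
\end{lemma}
\begin{proof}
In this proof we count only updates to big items, and $n\leq2\,\OPT$ is their current number. We first define prescribed positions.

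Each item is either in a \emph{buffer} or in a \emph{batch}. A new item starts at $0$ and enters the buffer. Whenever the buffer holds $P^2$ items, they become a batch, which is sorted by size and cut into $P$ lists of $P$ consecutive items. The $k$th item of a list follows rule $k\bmod12$. When an item leaves a list, the last item of the list takes over its index. After every update we do the following twice: if there is a nonempty batch, we transfer an item from the oldest one to the buffer, without changing that item's position.

Fix a point $t$. Whether a given rule makes an item of size $s$ cover $t$ is determined by five threshold tests on $s$, at $t$, $1-t$, $\frac t2$, $\frac{1-t}2$, and $\frac25$. In all but at most five lists of a batch, all items have the same outcomes. The load of such a list at $t$ exceeds the sum of its functions $b_s$ by at most $12$. So the excess of a batch is at most $17P$.

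Suppose that $u$ updates have followed the one in which the oldest nonempty batch was formed. They transferred $2u$ distinct items, all of which were present before these updates. At most $n+u$ items were present at that time, so $u\leq n$. At most three items enter the buffer per update, and hence there are at most $1+3(n+1)/P^2$ nonempty batches. Including the buffer, the total excess is $O(n/P+P^2)=\err$.

Any $u$ consecutive updates make at most $6u+P^2$ changes to prescribed positions: $3u$ for departures from lists, and $3u+P^2$ for new batches. After each update, the algorithm moves six misplaced items to their prescribed positions, or all of them if there are fewer. Counting from the last time that no item was misplaced, we see that at most $P^2$ items remain misplaced. They add at most $P^2$ to the load.
\end{proof}

\subsection{An optimal algorithm with a constant number of moves}

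The next lemma takes a small step from a given schedule towards a random one. Its error is of the order of the square root of the number of moves. The proof is a vertex rounding argument in the style of Beck and Fiala \cite{BF}.

\begin{lemma}\label{lem:round}
Suppose that $n>D^2$ items are scheduled with load $M$, and that they have a random placement with finite support and expected load $M^*$. Let $\theta=D^2/n$. By moving at most $D^2$ items, one can obtain a load of at most $(1-\theta)M+\theta M^*+20(D+1)$.
\end{lemma}
\begin{proof}
Let $I_j$ be the current interval of item $j$, and let $\pi_j$ be its distribution. For each $I$ in the support of $\pi_j$, a variable $z_{j,I}$ describes the extent to which $j$ moves to $I$. The resulting fractional load is
\[
M(t)+\sum_{j,I}z_{j,I}\bigl([t\in I]-[t\in I_j]\bigr).
\]
For $z^0_{j,I}=\theta\pi_j(I)$, it equals $(1-\theta)M+\theta M^*$, and the variables add up to $D^2$.

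Order the variables in four ways, by the left and right endpoints of $I$ and of $I_j$. Since $[t\in[a,a')]=[a\leq t]-[a'\leq t]$, the displayed sum is a signed sum of four prefix sums, one in each order. Cut each order into segments whose $z^0$-sums are at most $D+1$ and, except for the last, at least $D$. There are at most $4(D+1)$ segments in total.

Add a variable $z_{j,0}$ for each item. Consider the polytope of nonnegative vectors in which $z_{j,0}+\sum_Iz_{j,I}=1$ for all $j$, and every segment has the same sum as in $z^0$. It is nonempty, and a vertex has at most $n+4(D+1)$ nonzero coordinates. So all but at most $4(D+1)$ items have a single nonzero coordinate, which equals $1$.

Move $j$ to $I$ if $z_{j,I}=1$ at this vertex, and leave all other items in place. This makes at most $D^2$ moves. Passing from $z^0$ to the vertex changes a prefix sum by at most $D+1$, because a prefix cuts at most one segment. Dropping the fractional coordinates changes it by at most $4(D+1)$. The four prefix sums together give the stated error.
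\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. For every $\eps>0$, there is a deterministic algorithm for MPAS with insertions and deletions that makes at most $K$ moves per update and has asymptotic competitive ratio at most $R+\eps$. For fixed $\eps$, it runs in polynomial time.
\end{theorem}
\begin{proof}
Tiny and big items are maintained by Lemmas~\ref{lem:tiny} and~\ref{lem:big}. It remains to schedule the medium items and the loose items.

\emph{Medium items.} By \cite{FL}, for fixed $P$ one can pack the current items in polynomial time into at most $W=(1+\frac1P)\OPT+c_P$ bins, where $c_P$ depends only on $P$. A new medium item starts at $0$. After every update, if the number $n$ of medium items exceeds $D^2$, we compute such a packing and apply Lemma~\ref{lem:round} to the random placement in \eqref{eq:target}.

Let $M$ be the load of the medium items. We claim that, at the end of every step,
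\[
\Phi:=\sup(F+M)+\frac\kappa2Y-RW\leq2D^2 .
\]
This holds initially. Before any medium item is moved, an update raises $\Phi$ by at most $2$. Indeed, an insertion raises $F+M$ by at most $1$ and $Y$ by at most $\frac13$, and it does not lower $W$. A deletion lowers $W$ by at most $1.01$, and it does not raise $F$, $M$, or $Y$.

If $n\leq D^2$, then $F\leq RW$ gives $\Phi\leq2n\leq2D^2$ directly. Otherwise $Y\geq n/m$, so $\theta Y\geq D^2/m$. By \eqref{eq:target} and Lemma~\ref{lem:round}, the moves replace $\Phi$ by at most
\[
(1-\theta)\Phi-\frac\kappa2\theta Y+20(D+1)\leq 2D^2+2-50D+20(D+1)\leq2D^2 .
\]
This proves the claim.

Call the active lanes and the intervals of the big and medium items \emph{obstacles}. By the claim and Lemmas~\ref{lem:tiny} and~\ref{lem:big}, their load is at most
\begin{equation}\label{eq:obst}
R\cdot\OPT-\frac\kappa2Y+\err .
\end{equation}

\emph{Loose items.} Divide the day into $m$ equal \emph{cells}. Every loose item is placed inside one cell. Let $c_i$ be the maximum load of the obstacles in cell $i$. The \emph{height} of the cell is $c_i$ plus the number of its loose items. Let $\ell$ be the total number of loose items, and let $\mu=\frac1m(\ell+\sum_ic_i)$. We keep the invariant that every cell with a loose item has height at most $\mu+1$.

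An update changes $O(D^2)$ obstacles, so it changes each $c_i$, and also $\mu$, by $O(D^2)$. We remove loose items from each cell until it satisfies the invariant, which takes $O(D^2)$ removals per cell. Then we put the removed items and the newly loose items, one at a time, into a cell of minimum height. That height is at most $\mu$, so the invariant is preserved. The total number of moves per update is $O(mD^2)$, an absolute constant $K$.

\emph{The peak.} The peak is at most the largest height. A cell without loose items has height at most \eqref{eq:obst}, so it suffices to show that $\mu\leq R\cdot\OPT+\err$. Recall that $\ell\leq5\,\OPT+\err$.

If $Y\geq\OPT/10$, then \eqref{eq:obst} and $m=100/\kappa$ give
\[
\mu\leq R\cdot\OPT-\frac{\kappa}{20}\OPT+\frac5m\OPT+\err=R\cdot\OPT+\err .
\]
Suppose that $Y<\OPT/10$. The number $c_i$ is at most the number of obstacles that meet cell $i$, and an obstacle of length $z$ meets at most $mz+2$ cells. The obstacles have total length at most $\OPT+\err$. They consist of at most $5\,\OPT+\err$ lanes, $2\,\OPT$ big items, and $mY$ medium items. Hence
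\[
\mu\leq\OPT+2Y+\frac{19}m\OPT+\err\leq1.21\,\OPT+\err .
\]
In both cases the peak is at most $R\cdot\OPT+\err$. A sufficiently large $P$ gives the ratio $R+\eps$.

Finally, all placements are explicit and rational, the distribution of each medium item has $O(m)$ positions, and a vertex in Lemma~\ref{lem:round} is found by linear programming. So the running time is polynomial.
\end{proof}

\section{Online demand strip packing}

In this section every job has a size $s\in(0,1]$ and a demand $e\in(0,1]$. The load at a point is the total demand of the jobs covering it, $\OPT$ is the smallest possible peak, and moving a job costs its demand. MPAS is the case in which all demands equal $1$.

\begin{theorem}\label{thm:dsp}
For demand strip packing with demands of at most $1$, there is an absolute constant $K$ such that, for every $\eps>0$, a deterministic algorithm has asymptotic competitive ratio at most $R+\eps$ and moves a total demand of at most $K$ per insertion or deletion. No randomized algorithm that moves a bounded total demand per update has a ratio below $R$.
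\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lb}. For the upper bound we make no claim about running time. Round every demand up to one of the values $e_k=(1+\frac1P)^{-k}$, $k\geq0$. This increases $\OPT$ by a factor of at most $1+\frac1P$, and we work with the rounded jobs. We follow the proof of Theorem~\ref{thm:main} with $W=\OPT$, weighting all loads, counts, and total sizes by demand. Four points need to be checked.

First, take an optimal schedule and split each job into copies of a common demand $1/Q$, for a suitable integer $Q$. Coloring their intervals gives a packing into $Q\cdot\OPT$ bins. Apply Lemmas~\ref{lem:base} and~\ref{lem:slack} to these bins, divide by $Q$, and give each medium job the average of the distributions of its copies. This proves \eqref{eq:target}. The same packing shows that the big jobs have total demand at most $2\,\OPT$.

Second, run the structures of Lemmas~\ref{lem:tiny} and~\ref{lem:big} separately for each $k$. All copies are regarded as present from the start, and the lanes of copy $k$ have demand $e_k$. An update affects only one copy. If copy $k$ has tiny size $V_k$ and $n_k$ big jobs, the proofs of these lemmas bound its unweighted errors by $O((V_k+n_k)/P+P^2)$. Since $\sum_ke_k(V_k+n_k)\leq3\,\OPT$ and $\sum_ke_k=P+1$, the weighted errors add up to $\err$.

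Third, Lemma~\ref{lem:round} holds with $n$ equal to the total demand, and with a moved demand of at most $D^2$. In its proof, multiply $z_{j,I}$ by the demand of $j$ in the load and in all segment and prefix sums. Each term of $z^0$, and each fractional job, still contributes at most $1$. An update still raises $\Phi$ by at most $2$, and $Y\geq n/m$ still holds. Hence we obtain \eqref{eq:obst}.

Fourth, removing loose jobs from a cell overshoots the required demand by at most $1$, and inserting a job raises a height by at most $1$. So the invariant on cells is kept by moving a demand of $O(mD^2)$. The two estimates of $\mu$ are unchanged, and the peak is at most $R\cdot\OPT+\err$.
\end{proof}

\end{document}
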